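# Sharp Bounds on the Benefit of Linear Dynamic State Feedback under Unstructured Real Model Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controller memory can co-stabilize pairs of linear systems that no static gain can. A learned model, however, comes with a whole ball of possible errors. We determine how much memory can enlarge the largest real spectral-norm ball around a stabilizable discrete-time system $(A,B)$ that one linear time-invariant state feedback controller co-stabilizes. Let $\|[A\ B]\|\le L$ with $L\ge1$, and let $\mu$ be the distance to a system with an uncontrollable mode at $1$ or $-1$. No such controller, of any order, improves on the static common-Lyapunov design by more than a factor $CL^{3/2}\mu^{-1/2}$, where $C$ does not depend on the dimensions. The order in $\mu$ is exact: for some systems with four states, one input and $L=2$, six memory states improve on every static gain by a factor of order $\mu^{-1/2}$. For fixed $L$, the radius achievable with memory is also at most a constant times the $2/3$ power of the common-Lyapunov radius, and this exponent is optimal. For bounded systems, memory can therefore improve the exponent of an exponentially small radius but cannot make it polynomial.

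## I. Introduction

Learning to stabilize a linear system can take exponentially many samples, because systems that look alike may admit no common stabilizing gain [2], [3]. Zeng, Ozay and Sznaier [1] showed that linear dynamic state feedback co-stabilizes some of these hard pairs. They noted that linear matrix inequality (LMI) designs with a common Lyapunov function miss this benefit. They also asked how memory affects the co-stabilization gap and the cost of learning. Related separations appear in [4] for history-dependent policies and in [5] for nonlinear controllers.

Identification usually leaves a ball of plausible models around an estimate [6], and a certified design must co-stabilize all of it. This paper asks how much larger the ball can be when the controller has memory.

For complex errors the answer is classical: static feedback is optimal, and a common Lyapunov function loses nothing [7], [8]. Identification errors are real, and that theory does not extend to them. The ratio of the real and complex stability radii of a fixed matrix is unbounded [9], and the same holds for distances to uncontrollability [10]. The real radius of a given closed loop can be computed [11]. Synthesis without an order constraint is understood for gain uncertainty [12] and for rank-one uncertainty [13]. To our knowledge, the largest possible advantage of dynamic over static feedback on a full real ball has not been determined.

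The contributions are the following.

- We bound the advantage of every linear time-invariant (LTI) controller over the static LMI design. The bound depends only on the norm of the system and on its controllability at the two points $z=\pm1$.
- We show that, at fixed norm, the bound is attained up to a constant, even when the comparison is with the best static gain.
- We derive an optimal $2/3$ power law between the dynamic and LMI radii of bounded systems. We also show that two memory states can improve on every static gain by a power.

Section II defines the radii. Section III states the results, and Section IV applies them to learning. Section V lists open questions. The appendix contains the proofs.

## II. Problem Setup

Consider the fully observed system
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m. \tag{1}$$
As in [1], a controller with memory $p\ge0$ is a real LTI system
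$$\zeta_{t+1}=F\zeta_t+Gx_t,\qquad u_t=H\zeta_t+Kx_t,\qquad \zeta_t\in\mathbb R^p. \tag{2}$$
It stabilizes $(A,B)$ if
$$D=\begin{bmatrix}A+BK&BH\\G&F\end{bmatrix}$$
is Schur, that is, has all its eigenvalues in the open unit disc. It co-stabilizes a set of systems if it stabilizes each member. All norms are Euclidean or spectral. Let
$$\mathcal B_r=\{(A',B')\text{ real}:\ \|[A'-A\ \ B'-B]\|\le r\}.$$

**Definition 1 (Co-stabilization radii).** For a stabilizable $(A,B)$, let $r_p$ be the supremum of the $r$ such that one controller with memory at most $p$ co-stabilizes $\mathcal B_r$. Let $r_\infty=\sup_p r_p$. Let $r_Q$ be the supremum of the $r$ such that one static gain stabilizes $\mathcal B_r$ with a common, strictly decreasing quadratic Lyapunov function.

Thus $0<r_Q\le r_0\le r_1\le\dots\le r_\infty$. The radius $r_Q$ is the one computed by LMI or $H_\infty$ methods [8], [14].

Define
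$$\mu=\min_{z\in\{1,-1\}}\sigma_n\big([zI-A\ \ B]\big), \tag{3}$$
where $\sigma_n$ is the $n$-th singular value. Some real perturbation of norm $\mu$ creates an uncontrollable mode at $1$ or $-1$. Hence
$$r_\infty\le\mu. \tag{4}$$

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. We write $a\asymp b$ when $cb\le a\le Cb$.

## III. Static vs. Dynamic State Feedback on a Ball of Systems

**Table I. Summary of the radii.**

| Systems | Result |
|---|---|
| Stabilizable, norm at most $L$, $L\ge1$ | $r_\infty\le CL^{3/2}\mu^{-1/2}r_Q$ (Thm. 1) |
| Stabilizable, norm at most $L$, $L\ge1$ | $r_\infty\le CL\,r_Q^{2/3}$ (Cor. 1) |
| Family (5) | $r_6\ge c\mu^{-1/2}r_0$ (Thm. 2) |
| Family (6) | $r_Q\asymp\varepsilon^3$, $r_0\le C\varepsilon^{5/2}$, $r_2\asymp\varepsilon^2$ (Thm. 3) |
| Hard chains of [1] with $v<1$ | $r_\infty/r_Q$ is bounded in $n$ (Cor. 2) |

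### A. The Largest Possible Benefit

The first result holds for all dimensions and all controller orders.

**Theorem 1.** Let $(A,B)$ be stabilizable with $\|[A\ B]\|\le L$ and $L\ge1$. Then
$$r_\infty\le C\,\frac{L^{3/2}}{\sqrt\mu}\,r_Q .$$

A closed loop that tolerates real errors can have very tall resonance peaks, so the small-gain theorem does not apply to it. The proof shows that each tall peak has essentially one input direction, and that this direction is real. A real skew-symmetric form vanishes on such a direction. This fact lets us remove all the peaks by an analytic correction, after which the classical reduction to static feedback applies.

For the converse, take two oscillators of equal frequency. One is slightly unstable and the other is marginally stable:
$$R_\varepsilon=\begin{bmatrix}\sqrt{1-\varepsilon^2}&1\\-\varepsilon^2&\sqrt{1-\varepsilon^2}\end{bmatrix},\quad
A=\begin{bmatrix}(1+\varepsilon^2)R_\varepsilon&0\\0&R_\varepsilon\end{bmatrix},\quad
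B=b\begin{bmatrix}1\\0\\1\\0\end{bmatrix}. \tag{5}$$
Badly scaled oscillators are the standard way to separate real from complex radii [9], [10]. Here the interaction of two of them separates static from dynamic feedback.

**Theorem 2.** For every sufficiently small $\varepsilon>0$ there is $b\in(0,\varepsilon^2]$ such that (5) satisfies $\|[A\ B]\|\le2$, $\varepsilon^2/2\le\mu\le3\varepsilon^2$, and
$$r_0\le1600\,\varepsilon b,\qquad r_6\ge b/10 .$$

Theorems 1 and 2 determine the worst-case benefit of memory. For all sufficiently small $\mu_0$, over stabilizable systems of all dimensions,
$$\sup\Big\{\frac{r_\infty}{r_0}:\ \|[A\ B]\|\le2,\ \mu\ge\mu_0\Big\}\asymp\frac1{\sqrt{\mu_0}} .$$

### B. A Power Law

Inequality (4) eliminates $\mu$ from Theorem 1.

**Corollary 1.** Under the assumptions of Theorem 1, $r_\infty\le CL\,r_Q^{2/3}$.

The exponent is attained by
$$A=I+\begin{bmatrix}\varepsilon^2&1&0&0\\-\varepsilon^2&\varepsilon^2&0&0\\0&0&\varepsilon&0\\0&0&0&2\varepsilon\end{bmatrix},\qquad
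B=\varepsilon^2\begin{bmatrix}1\\0\\1\\1\end{bmatrix}. \tag{6}$$

**Theorem 3.** For every sufficiently small $\varepsilon>0$, system (6) satisfies $\|[A\ B]\|\le2$ and
$$r_Q\asymp\varepsilon^3,\qquad r_0\le C\varepsilon^{5/2},\qquad r_2\asymp r_\infty\asymp\varepsilon^2 .$$

In this family $r_2\ge c\,r_0^{4/5}$. The controller is explicit, and its gains stay bounded as $\varepsilon\to0$.

**Remark 1.** Corollary 1 needs $A$ to be uncertain. Take $b=1$ in (5) and suppose that $A$ is known exactly. The proof of Theorem 2 shows that memory then tolerates all errors in $B$ of norm at most $1/10$, while the static radius tends to zero.

## IV. Consequences for Learning to Stabilize

Suppose that identification returns an estimate and a confidence ball of radius $\varrho$ around it. Let $r_p$ refer to the true system.

- If the ball contains the true system and $\varrho<r_p/2$, then memory $p$ co-stabilizes it.
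- If the estimation error is at most $\varrho/2$ and $\varrho>2r_p$, then memory $p$ does not.

When $\varrho$ is proportional to $N^{-1/2}$, the number of samples $N$ needed for a certified design therefore scales as $r_p^{-2}$. For systems of bounded norm, memory reduces this number by at most a factor of order $1/\mu$, and Theorem 2 attains that factor. These statements concern designs that co-stabilize a confidence ball. They are not lower bounds for arbitrary learners.

By Corollary 1, along any sequence of systems of bounded norm, $r_\infty$ is exponentially small in $n$ if and only if $r_Q$ is. More holds for the hard chains studied in [1].

**Corollary 2.** Fix $\lambda>1$ and $0<v<1$. Let $A\in\mathbb R^{n\times n}$ have $A_{11}=\lambda$, superdiagonal entries $\pm v$, and zeros elsewhere. Let $B=(\beta,0,\dots,0,v)^\top$ with $|\beta|\le1$. If $(A,B)$ is stabilizable, then $r_\infty/r_Q$ is bounded by a constant that depends only on $\lambda$ and $v$.

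Memory co-stabilizes widely separated pairs of these systems [1, Thm. 3], but it enlarges a co-stabilizable ball by only a constant factor.

## V. Conclusion and Future Work

For systems of bounded norm under unstructured real error, the largest benefit of LTI controller memory is of order $\mu^{-1/2}$. Unless the system is nearly uncontrollable at $\pm1$, a static LMI design is within a constant factor of every LTI controller.

The best exponent $a$ in a bound $r_\infty\le Cr_0^a$ for systems of norm at most $2$ remains open. Our results place it in $[2/3,4/5]$. We have not optimized the dependence on $L$. Time-varying and nonlinear controllers are outside the scope of the upper bounds.

## Appendix

### A. Preliminary Results on Real Perturbations

Real and imaginary parts of matrices are taken entrywise. The symbol $\top$ denotes transposition without conjugation, and $*$ denotes the conjugate transpose. We write $O(x)$ for a quantity of norm at most $Cx$.

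**Definition 2.** A matrix $M\in\mathbb C^{k\times n}$ is *admissible* if $\det(I-\Delta M)\ne0$ for every real $\Delta$ with $\|\Delta\|\le1$.

For an admissible $M$ and real vectors $a,b$,
$$a^\top Mb\in\mathbb R\quad\Longrightarrow\quad|a^\top Mb|\le\|a\|\|b\|. \tag{7}$$
Otherwise $\Delta=ba^\top/(a^\top Mb)$ violates the definition. In particular, a real admissible matrix has norm at most $1$.

**Lemma 1.** Let $M$ be admissible.

(i) The matrix $M^\top M$ has no eigenvalue in $[1,\infty)$.

(ii) We can write $M=fab^\top+\Gamma$ with $f\in\mathbb C$ and real unit vectors $a,b$, so that $\Gamma^\top a$ is real and orthogonal to $b$, $\|\Gamma\|\le C$, and $\|\operatorname{Im}\Gamma\|\le C/(1+|f|)$.

*Proof.* (i) We use the standard Gram matrix criterion for real contractions [15]. Suppose that $M^\top Mw=t^2w$ with $t\ge1$ and $w\ne0$. Set $v=Mw/t$. Then $M^\top v=tw$ and $v^\top v=w^\top w$.

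Put $V=[\operatorname{Re}v\ \operatorname{Im}v]$ and $W=[\operatorname{Re}w\ \operatorname{Im}w]$. The identity $v^\top v=w^\top w$ says that $V^\top V-W^\top W$ is a multiple of $I_2$. If the multiple is nonnegative, then $\Delta=WV^\dagger$ is a real contraction with $\Delta v=w$, where $\dagger$ is the pseudoinverse. So $(\Delta/t)Mw=w$, a contradiction. Otherwise, exchange $v$ and $w$ and use the admissible matrix $M^\top$.

(ii) The case of real $M$ follows from (7). Otherwise let $a,b$ be top left and right singular vectors of $\operatorname{Im}M$. Set $f=a^\top Mb$ and $\Gamma=M-fab^\top$. Then $\operatorname{Im}f=\|\operatorname{Im}M\|>0$, the vectors $\Gamma b$ and $\Gamma^\top a$ are real, and $a^\top\Gamma b=0$. By (7), both vectors have norm at most $1$.

It remains to bound $g=a'^\top Mb'$ for real unit vectors $a'\perp a$ and $b'\perp b$. Let $\beta=a^\top Mb'$ and $\beta'=a'^\top Mb$, which lie in $[-1,1]$. For $t=-\operatorname{Im}g/\operatorname{Im}f\in[-1,1]$, the number $(a+a')^\top M(tb+b')$ is real. By (7),
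$$|g+tf|\le4. \tag{8}$$
This proves the claim when $|f|\le32$.

Let $|f|>32$. Put $\bar\gamma=\max\{1,|g|\}$ and $\tau=1/(2\sqrt{\bar\gamma})$. For $\Delta=x\,ba^\top+y\,ba'^\top+\tau\,b'a^\top$,
$$\det(I-\Delta M)=(1-y\beta')(1-\tau\beta)-f(x+y\tau g).$$
This vanishes at
$$x(y)=(1-y\beta')(1-\tau\beta)/f-y\tau g.$$
For real $|y|\le\tau$ we have $|x(y)|\le1/2$, and hence $\|\Delta\|\le1$. Admissibility forces $\operatorname{Im}x(y)\ne0$ on $[-\tau,\tau]$. Its signs at the two endpoints must agree, so $\tau^2|\operatorname{Im}g|\le\frac94|\operatorname{Im}(1/f)|$. That is,
$$|\operatorname{Im}g|\le9\bar\gamma\,\operatorname{Im}f/|f|^2 .$$
Thus $|tf|\le\bar\gamma/3$, and (8) gives $|g|\le6$. It follows that $|\operatorname{Im}g|\le54/|f|$. Take the supremum over $a'$ and $b'$. ∎

The next lemma provides a factor that depends analytically on $M$ and suppresses its large direction. Let
$$\psi(\lambda)=\frac{2}{1+\sqrt{1-\lambda}},\qquad\lambda\in\mathbb C\setminus[1,\infty),$$
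with the principal square root.

**Lemma 2.** There is an absolute $\kappa\in(0,1)$ with the following property. For every admissible $M$, the complex symmetric matrix $E=\psi(\kappa^2M^\top M)$ satisfies $\|ME\|\le C$. If $M$ is real, then $\|E-I\|\le1/10$.

Moreover, there are a real unit vector $b$, a number $e\in(0,1]$, and $q\in\mathbb C$ with $\operatorname{Re}q>0$ and $|q|^2\le4e$, such that the following hold with $\Pi=bb^\top$ and $\Sigma=e\Pi+I-\Pi$:

(a) $\|E-q\Pi-(I-\Pi)\|\le1/10$;

(b) $Eb=qb+O(e)$ and $\operatorname{Im}E=O(\sqrt e)$;

(c) $\operatorname{Re}E\succeq\Sigma/2$;

(d) $\|U\|\le3\|EU+UE\|$ for every complex $U$ with $U^\top=-U$.

*Proof.* The matrix $E$ is defined by Lemma 1(i). The constants in $O(\cdot)$ below do not depend on $\kappa$, which is chosen small at the end. By Lemma 1(ii), write $\kappa M=fab_0^\top+\Gamma$ with $\Gamma=O(\kappa)$. Let $Y=\kappa^2M^\top M$.

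If $|f|\le1/4$, then $\|Y\|\le1/9$. The Taylor coefficients of $\psi$ are positive, so $\|E-I\|\le\psi(1/9)-1<1/10$. Then (a)–(c) hold with $q=e=1$, and $\kappa ME=O(1)$. This case includes every real $M$.

Let $|f|>1/4$, so that $\operatorname{Im}\Gamma=O(\kappa/|f|)$. Put
$$\gamma=\Gamma^\top a,\qquad w=b_0+\gamma/f,\qquad\Pi_0=ww^\top/(w^\top w).$$
Then
$$Y=\lambda_0\Pi_0+S,\qquad\lambda_0=f^2+\|\gamma\|^2,\qquad S=\Gamma^\top(I-aa^\top)\Gamma.$$
Here $\Pi_0=b_0b_0^\top+O(\kappa/|f|)$, $S=O(\kappa)$ and $\operatorname{Im}S=O(1/|f|)$.

The resolvent of $\lambda_0\Pi_0$ has norm at most $C$ divided by the distance to $\{0,\lambda_0\}$. Expand the resolvent of $Y$ in a Neumann series and integrate over the circle of radius $|\lambda_0|/2$ about $\lambda_0$. This shows that $Y$ has a simple eigenvalue $\lambda_1=f^2+O(\kappa)$ with spectral projector
$$\Pi_1=\Pi_0+O(\kappa/|f|^2).$$
Both $(I-\Pi_1)\Pi_0$ and $\Pi_0(I-\Pi_1)$ are $O(\kappa/|f|^2)$. Therefore
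$$Y_1:=(I-\Pi_1)Y(I-\Pi_1)=(I-\Pi_1)S(I-\Pi_1)+O(\kappa/|f|^2).$$
It follows that $\psi(Y_1)=I+O(\kappa)$ and $\operatorname{Im}\psi(Y_1)=O(1/|f|)$. With $q=\psi(\lambda_1)$,
$$E=q\Pi_1+(I-\Pi_1)\psi(Y_1)(I-\Pi_1). \tag{9}$$

Let $\sigma=\sqrt{1-\lambda_1}$, which has positive real part. Set
$$e=\tfrac12\operatorname{Re}q=\frac{1+\operatorname{Re}\sigma}{|1+\sigma|^2}.$$
Then $e\in(0,1]$ and $|q|^2\le4e$. Since $\sigma^2+f^2=O(1)$, we have $\sigma=\pm if+O(1)$. Hence $|1+\sigma|\asymp|f|$ and $1+|\operatorname{Im}f|\le C(1+\operatorname{Re}\sigma)$. Consequently
$$q=O(1/|f|),\qquad|f|^{-2}+|\operatorname{Im}(1/f)|=O(e). \tag{10}$$

Take $b=\operatorname{Re}w/\|\operatorname{Re}w\|$. Since $\gamma$ is real, (10) gives $\Pi_1=\Pi+O(\kappa e)$. So (9) becomes
$$E=q\Pi+(I-\Pi)\psi(Y_1)(I-\Pi)+O(\kappa e).$$
For small $\kappa$, this and (10) give (a)–(c). Also $b_0^\top(I-\Pi_1)=O(1/|f|)$, so (9) and (10) give $\kappa ME=O(1)$.

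We prove (d) in both cases at once. A skew-symmetric $U$ has $\Pi U\Pi=0$. For $E_0=q\Pi+I-\Pi$, the map $U\mapsto E_0U+UE_0$ multiplies the off-diagonal blocks by $1+q$ and the remaining diagonal block by $2$. Since $|1+q|\ge1$, its inverse on skew-symmetric matrices has norm at most $3/2$. By (a),
$$\|EU+UE\|\ge(2/3-1/5)\|U\|\ge\|U\|/3.\qquad∎$$

Let $\Omega=\{|z|\ge1\}\cup\{\infty\}$ and $P(z)=[zI-A\ \ {-B}]$. As in system level synthesis [16], we view closed-loop responses as right inverses of $P$. The next lemma is the classical static feedback reduction [7], [17], in the form needed here.

**Lemma 3.** Suppose that $T(z)=\sum_{j\ge1}T_jz^{-j}$ has real coefficients, is analytic on $\Omega$, and satisfies $PT=I$ and $\|T\|\le\gamma$ there. Then $r_Q\ge1/\gamma$.

*Proof.* Fix $\gamma'>\gamma$. Let $V_0=0$ and
$$V_{k+1}(x)=\min_u\max_d\big\{\|x\|^2+\|u\|^2-\gamma'^2\|d\|^2+V_k(Ax+Bu+d)\big\}.$$
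These are the values of the finite-horizon games for $x_{t+1}=Ax_t+Bu_t+d_t$.

Put $d_{-1}=x_0$. Since $PT=I$, the formula $(x_t,u_t)=\sum_{j=1}^{t+1}T_jd_{t-j}$ describes a causal control strategy and its trajectory. By Parseval's identity, its cost is at most $\gamma^2\|x_0\|^2$ on every horizon. By induction, the $V_k$ are well-defined, nondecreasing quadratic forms bounded by $\gamma^2\|x\|^2$.

Their limit $V$ solves the same recursion and satisfies $V(x)\ge\|x\|^2$. Its minimizer is linear, $u=Kx$, and
$$V(Ax+BKx+d)-V(x)\le\gamma'^2\|d\|^2-\|(x,Kx)\|^2.$$
Thus $V$ is a common Lyapunov function on $\mathcal B_r$ for every $r<1/\gamma'$. ∎

### B. Proof of Theorem 1 and Its Corollaries

Let a controller (2) co-stabilize $\mathcal B_r$ with $r>0$. Its closed-loop response is
$$T(z)=\begin{bmatrix}I&0\\K&H\end{bmatrix}(zI-D)^{-1}\begin{bmatrix}I\\0\end{bmatrix}.$$
It is analytic on $\Omega$, vanishes at $\infty$, and satisfies $PT=I$. Perturbing $[A\ B]$ by $\Delta$ multiplies the closed-loop characteristic polynomial by $\det(I-\Delta T(z))$. Hence $rT(z)$ is admissible for every $z\in\Omega$.

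Let $E(z)$ be the matrix of Lemma 2 for $M=rT(z)$. It is analytic on $\Omega$, with $\|E\|\le3$ and $\|TE\|\le C/r$. Every function constructed below commutes with complex conjugation.

**Step 1: An auxiliary function.** Put $\nu=\mu/(2L)$. By (4) and $\mu\le1+L$, we have $r/(2L)\le\nu\le1$. Let $R_\pm=P(\pm1)^\dagger$, so that $\nu\|R_\pm\|\le1$. Let $J=[I_n\ 0]^\top$. Define
$$s=\frac{z-z^{-1}}2,\qquad h=\frac{\sqrt\nu\,s}{s^2-\nu},\qquad
X=h\Big(J-\frac{\nu R_+}{z-1}-\frac{\nu R_-}{z+1}\Big).$$
We have $PR_\pm=I+(z\mp1)J^\top R_\pm$ and $\frac1{z-1}+\frac1{z+1}=\frac1s$. Therefore
$$PX=\sqrt\nu\,I+Z,\qquad Z=h\big((z-s)I-A-\nu J^\top(R_++R_-)\big). \tag{11}$$

The only poles of $X$ and $Z$ in $\Omega$ are at most simple ones at $\pm z_0$, where $z_0=\sqrt\nu+\sqrt{1+\nu}$. Also $X(\infty)=0$.

For $z=\exp(i\omega)$ we have $s=i\sin\omega$ and $z-s=\cos\omega$. So $h$ is purely imaginary, with $|h|\le\min\{1/2,|\sin\omega|/\sqrt\nu\}$. Since $|\sin\omega|\le|z\mp1|$, on the unit circle
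$$\operatorname{Re}Z=0,\qquad\|Z\|\le2L,\qquad\|X\|\le3/\sqrt\nu\le6L/r. \tag{12}$$

**Step 2: Removing the poles.** The matrices $E(\pm z_0)$ are real and within $1/10$ of $I$. Set
$$\Phi=\big(I-E(z_0)^{-2}E^2\big)\big(I-E(-z_0)^{-2}E^2\big).$$
Then $\Phi=O(1)$ and $\Phi(\pm z_0)=0$. Hence $X\Phi$ and $Z\Phi$ are analytic on $\Omega$.

**Step 3: Symmetrizing.** By Lemma 2(d), at each $z\in\Omega$ there is a unique skew-symmetric $U$ with
$$EU+UE=Z\Phi-(Z\Phi)^\top. \tag{13}$$
It is analytic in $z$, and $U=O(L)$ on the unit circle. Equation (13) says that $S=Z\Phi-EU$ is complex symmetric.

For an absolute constant $C_0$ to be chosen, set
$$T^{(1)}=X\Phi+TE\,(C_0LI-U).$$
This function is analytic on $\Omega$ and vanishes at $\infty$. By (12) and the maximum principle, $\|T^{(1)}\|\le C(1+C_0)L/r$. By (11),
$$N:=PT^{(1)}=\sqrt\nu\,\Phi+S+C_0LE. \tag{14}$$

**Step 4: Positivity of $N$.** Fix $z$ on the unit circle, and take $b,e,q,\Sigma$ from Lemma 2. Part (b) gives $E^2b=O(e)$. Hence
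$$\Phi b=b+O(e),\qquad\operatorname{Im}\Phi=O(\sqrt e). \tag{15}$$
Together with (12), this gives $\operatorname{Re}(Z\Phi)=O(L\sqrt e)$.

Add (13) to its complex conjugate and use $\operatorname{Im}E=O(\sqrt e)$. The result is
$$E(\operatorname{Re}U)+(\operatorname{Re}U)E=O(L\sqrt e).$$
By Lemma 2(d), $\operatorname{Re}U=O(L\sqrt e)$. Therefore $\operatorname{Re}S=O(L\sqrt e)$.

The estimate improves in the direction $b$. Since $b^\top Ub=0$, we have $b^\top EUb=(Eb-qb)^\top Ub=O(Le)$. Since $b^\top Zb$ is purely imaginary, (15) gives $\operatorname{Re}(b^\top Z\Phi b)=O(Le)$. Thus $b^\top(\operatorname{Re}S)b=O(Le)$.

Write a complex vector as $v=\alpha b+v_\perp$ with $v_\perp\perp b$. Then $v^*\Sigma v=e|\alpha|^2+\|v_\perp\|^2$. Because $S$ is symmetric,
$$|\operatorname{Re}(v^*Sv)|=|v^*(\operatorname{Re}S)v|
\le CL\big(e|\alpha|^2+\sqrt e\,|\alpha|\|v_\perp\|+\|v_\perp\|^2\big)\le CL\,v^*\Sigma v.$$
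By (15), $\|(\Phi-I)v\|^2\le Cv^*\Sigma v$. Hence
$$\operatorname{Re}(v^*\Phi v)\ge\tfrac12\|v\|^2-Cv^*\Sigma v.$$
Finally, $\operatorname{Re}(v^*Ev)\ge\frac12v^*\Sigma v$ by Lemma 2(c). Since $\sqrt\nu\le1\le L$, a large enough $C_0$ in (14) yields
$$\operatorname{Re}(v^*Nv)\ge\tfrac12\sqrt\nu\,\|v\|^2. \tag{16}$$

**Step 5: Conclusion.** For fixed $v$, the left side of (16) is harmonic in $z$. So (16) holds throughout $\Omega$. Thus $N^{-1}$ is analytic there, with norm at most $2/\sqrt\nu$.

The function $T^{(1)}N^{-1}$ satisfies the assumptions of Lemma 3 with $\gamma=CL/(r\sqrt\nu)$. Hence $r_Q\ge c\,r\sqrt\mu/L^{3/2}$. Taking the supremum over $r$ proves Theorem 1. ∎

*Proof of Corollary 1.* By (4) and Theorem 1, $r_\infty^{3/2}\le r_\infty\sqrt\mu\le CL^{3/2}r_Q$. ∎

*Proof of Corollary 2.* Block inversion gives
$$\|(\pm I-A)^{-1}\|\le\frac1{\lambda-1}+\frac1{1-v}+\frac{v}{(\lambda-1)(1-v)}=\frac{\lambda}{(\lambda-1)(1-v)}.$$
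So $\mu\ge(1-1/\lambda)(1-v)$. Apply Theorem 1 with $L=\lambda+3$. ∎

### C. Proof of Theorem 2

We first keep $A$ fixed and perturb $B^\circ=(1,0,1,0)^\top$ by a vector $\Delta\in\mathbb R^4$. Let $\rho=1+\varepsilon^2$. The eigenvalues of $A$ are
$$z_2=\sqrt{1-\varepsilon^2}+i\varepsilon,\qquad z_1=\rho z_2,$$
and their conjugates. Left eigenvectors for $z_1$ and $z_2$ are the rows $\ell_1=(1,-i/\varepsilon,0,0)$ and $\ell_2=(0,0,1,-i/\varepsilon)$. Both satisfy $\ell_jB^\circ=1$.

**Step 1: Static gains.** Suppose that $K$ stabilizes the systems with $\Delta=\theta(0,1,0,-1)^\top$ for all $|\theta|\le\theta_0:=1100\varepsilon$. Let $\chi_\theta$ be the closed-loop characteristic polynomial. The adjugate of $z_jI-A$ is a column times $\ell_j$, so
$$\chi_\theta(z_1)=\chi_0(z_1)(1-i\theta/\varepsilon),\qquad
\chi_\theta(z_2)=\chi_0(z_2)(1+i\theta/\varepsilon). \tag{17}$$

In terms of the roots $\lambda_k$ of $\chi_\theta$,
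$$\frac{\chi_\theta(z_1)}{\chi_\theta(z_2)}=\prod_{k=1}^4\Big(1+\frac{\varepsilon^2}{1-\lambda_k/z_2}\Big).$$
Every factor has real part greater than $1$. The sum $\varphi(\theta)$ of their principal arguments is therefore continuous. By (17),
$$|\varphi(\theta_0)-\varphi(-\theta_0)|=4\arctan1100>6. \tag{18}$$

Every root of $\chi_0$ is at least $\varepsilon^2$ away from $z_1$. At least two roots have nonpositive imaginary part, and these are at least $\varepsilon$ away. So $|\chi_0(z_1)|\ge\varepsilon^6$, and (17) gives $|\chi_{\pm\theta_0}(z_1)|>1100\varepsilon^6$.

Suppose that two roots of $\chi_{\pm\theta_0}$ lie within $10\varepsilon^2$ of $z_2$. The other two are then their conjugates, and
$$|\chi_{\pm\theta_0}(z_1)|\le(11\varepsilon^2)^2(3\varepsilon)^2=1089\varepsilon^6,$$
which is impossible. Hence at least three factors are within $1/10$ of $1$. This gives $|\varphi(\pm\theta_0)|\le\pi/2+0.3<2$, contradicting (18). No static gain therefore tolerates all $\|\Delta\|\le1600\varepsilon$.

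**Step 2: An interpolation problem.** We use the positive-real parametrization of Rantzer and Megretski [13]. We seek a real rational scalar $\alpha$ and row $\beta$, without poles in $\Omega$, such that
$$\operatorname{Re}\big(\alpha(z)-\beta(z)\Delta\big)>0\quad\text{for }z\in\Omega,\ \|\Delta\|\le\tfrac1{10}, \tag{19}$$
$$\beta(\infty)=0,\qquad\beta(z_j)=-\alpha(z_j)\ell_j\quad(j=1,2). \tag{20}$$

Start from the quadratic
$$\pi_\Delta(z)=(z-z_1)(z-\bar z_1)+4\varepsilon^2\big[(z-\operatorname{Re}z_1)(1+\Delta_1)+\rho\Delta_2\big].$$
It satisfies $\pi_\Delta(z_1)=4i\rho\varepsilon^3(1+\ell_1\Delta)$. For small $\varepsilon$ and $\|\Delta\|\le1/10$,
$$\pi_\Delta(1)=\varepsilon^2(1+4\Delta_2)+O(\varepsilon^4)>0,\qquad\pi_\Delta(-1)>0,$$
$$1-\pi_\Delta(0)=\varepsilon^2(2+4\Delta_1-4\Delta_2)+O(\varepsilon^4)\ge\varepsilon^2.$$
Consequently
$$\Psi_0(z,\Delta):=\frac{\pi_\Delta(z)}{z^2-1}
=\frac{1-\pi_\Delta(0)}2+\frac{\pi_\Delta(1)}4\,\frac{z+1}{z-1}+\frac{\pi_\Delta(-1)}4\,\frac{z-1}{z+1}$$
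has real part at least $\varepsilon^2/2$ for $|z|>1$. This affine function of $\Delta$ meets the conditions in (20) at $\infty$ and $z_1$.

To meet the condition at $z_2$, choose $\Lambda>0$ so large that
$$g(\Delta)=\Lambda(1+\ell_2\Delta)-\Psi_0(z_2,\Delta)$$
has positive real part on the ball. This is possible because $\operatorname{Re}(1+\ell_2\Delta)\ge0.9$. For large $\Lambda'$, the real affine functions $g_\pm=\frac12(\operatorname{Re}g\pm\operatorname{Im}g/\Lambda')$ are positive on the ball. With $v_\pm=1\pm i\Lambda'$, we have $g=g_+v_++g_-v_-$.

For small $\delta>0$, the points $w_\pm=z_2(1-\delta/v_\pm)$ lie in the open unit disc. Put
$$\Psi_\delta(z,\Delta)=\Psi_0((1+\delta)z,\Delta)+\delta\sum_\pm g_\pm(\Delta)\Big(\frac z{z-w_\pm}+\frac z{z-\bar w_\pm}\Big).$$
This function has no poles in $\Omega$, and its real part is at least $\varepsilon^2/2$ there. As $\delta\to0$ with $\varepsilon$ fixed, its values at $\infty$, $z_1$ and $z_2$ tend to $1$, $\Psi_0(z_1,\Delta)$ and $\Lambda(1+\ell_2\Delta)$.

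Write $\Psi_\delta=\alpha-\beta\Delta$. The errors in (20) then tend to zero. Remove them by adding to $\beta$ a real polynomial row in $1/z$ of degree at most $4$, obtained by interpolation at $\infty,z_1,\bar z_1,z_2,\bar z_2$. The correction tends to zero uniformly on $\Omega$, so (19) still holds for small $\delta$. The resulting $\alpha$ and $\beta$ have a common Schur denominator of degree $2+4+4=10$.

**Step 3: Realization.** By (19) and (20), the row $\beta/\alpha$ is stable and strictly proper. It has a real realization $H_0(zI-D_0)^{-1}G_0$ of order at most $10$, with $D_0$ Schur.

The spectra of $A$ and $D_0$ are disjoint, so there is a real $S$ with $SD_0=AS+B^\circ H_0$. This equation and (20) give
$$\ell_jSG_0=-H_0(z_jI-D_0)^{-1}G_0=\ell_j.$$
The rows $\ell_j$ and their conjugates form a basis, so $SG_0=I$.

Choose coordinates in which $S=[I\ 0]$ and $G_0=[I\ 0]^\top$, and write $H_0=[K\ H]$. Then $D_0$ is the closed-loop matrix of $(A,B^\circ)$ with a controller (2) of memory at most $6$. The perturbation $\Delta$ multiplies its characteristic polynomial by $1-\beta\Delta/\alpha$. By (19), this controller tolerates all $\|\Delta\|\le1/10$.

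**Step 4: The full ball.** By compactness there is $b\in(0,\varepsilon^2]$ such that stability persists when $A$ is also perturbed by at most $b/10$. Take $B=bB^\circ$ and divide the controller output by $b$. This gives $r_6\ge b/10$. Step 1, scaled in the same way, gives $r_0\le1600\varepsilon b$.

As $\varepsilon\to0$, the norm $\|[A\ B]\|$ tends to $(1+\sqrt5)/2<2$. Each diagonal block of $I-A$ has determinant $\varepsilon^2(1+o(1))$ and norm $1+o(1)$. So $\sigma_4(I-A)=\varepsilon^2(1+o(1))$, while $\sigma_4(-I-A)\ge1$. Since $\|B\|\le\sqrt2\,\varepsilon^2$, the bounds on $\mu$ follow. ∎

### D. Proof of Theorem 3

The norm bound follows as in Appendix C. Use the coordinates $x=\operatorname{diag}(1,\varepsilon,\varepsilon,\varepsilon)y$ and the frequency variable $s=(z-1)/\varepsilon$. With $[A\ B]$ perturbed by $\varepsilon^2\Theta$, system (6) becomes
$$\begin{aligned}
sy_1&=\varepsilon y_1+y_2+\varepsilon u+\varepsilon d_1,&\qquad sy_3&=y_3+u+d_3,\\
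sy_2&=-y_1+\varepsilon y_2+d_2,&sy_4&=2y_4+u+d_4,
\end{aligned} \tag{21}$$
where $d=\Theta\,(y_1,\varepsilon y_2,\varepsilon y_3,\varepsilon y_4,u)^\top$.

**Step 1: Two memory states.** Use the controller
$$\zeta^{(j)}_{t+1}=(1-j\varepsilon)\zeta^{(j)}_t+x^{(j+2)}_t\quad(j=1,2),$$
$$u_t=-4x^{(1)}_t+54x^{(3)}_t-76x^{(4)}_t+6\zeta^{(1)}_t-18\zeta^{(2)}_t,$$
where superscripts denote coordinates. In the scaled variables, $(s+j)\zeta^{(j)}=y_{j+2}$. The scaled closed-loop matrix is polynomial in $(\varepsilon,\Theta)$.

At $\varepsilon=0$, the closed loop reduces to
$$s^2y_1=-y_1+d_2,\qquad s^2\zeta^{(j)}=j^2\zeta^{(j)}+u+d_{j+2}.$$
Here $u$ and $d$ are real linear functions of $\xi=(y_1,\zeta^{(1)},\zeta^{(2)})$. So the loop has the form $s^2\xi=M(\Theta)\xi$ with $M(\Theta)$ real. The eigenvalues of $M(0)$ are $-1,-2,-5$, and they stay real and negative for small $\Theta$. Thus the six closed-loop eigenvalues $s_k(\varepsilon,\Theta)$ are simple and analytic near $(0,0)$, and $\operatorname{Re}s_k(0,\Theta)=0$.

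For $\Theta=0$, the characteristic polynomial is
$$\begin{aligned}
&\big((s-\varepsilon)^2+1\big)\big[(s^2+2)(s^2+5)-54\varepsilon(s+1)(s^2-4)+76\varepsilon(s+2)(s^2-1)\big]\\
&\qquad+4\varepsilon(s-\varepsilon)(s^2-1)(s^2-4).
\end{aligned}$$
At $\varepsilon=0$ it equals $\chi_0=(s^2+1)(s^2+2)(s^2+5)$. The odd part of the coefficient of $\varepsilon$ is
$$24s^5+128s^3+136s=4\chi_0'(s).$$
The even part divided by $\chi_0'$ is purely imaginary at each root of $\chi_0$. Hence $\partial_\varepsilon\operatorname{Re}s_k(0,0)=-4$.

It follows that
$$\frac{|1+\varepsilon s_k|^2-1}{\varepsilon^2}=\frac{2\operatorname{Re}s_k}{\varepsilon}+|s_k|^2$$
extends continuously to $(0,0)$, where it is at most $-8+5<0$. The discrete-time loop is therefore stable for all small $\varepsilon>0$ and $\|\Theta\|\le c$. So $r_2\ge c\varepsilon^2$. Since $A$ is unstable, we also have $r_\infty\le\|B\|=\sqrt3\,\varepsilon^2$.

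**Step 2: Static gains.** Suppose that a static gain co-stabilizes the ball of radius $\varepsilon^2\vartheta$ with $\vartheta>0$. In the nominal closed loop (21), the transfer function from $d_2$ to $u$ is
$$t(s)=\frac{(s-1)(s-2)\,l(s)}{\chi(s)}.$$
Here $l$ is real of degree at most $1$, and $\chi$ is a real quartic with roots in the open left half-plane. At $s_*=\varepsilon+i$, the first two equations of (21) give $t(s_*)=i/\varepsilon$.

The perturbations $d_2=\theta u$ with $|\theta|\le\vartheta$ lie in the ball. Hence $t$ takes no real value of modulus at least $1/\vartheta$ in the closed right half-plane. We show that $\vartheta\le C\sqrt\varepsilon$.

Let $\delta_1\le\dots\le\delta_4$ be the distances from $s_*$ to the roots of $\chi$. Then $\delta_1\ge\varepsilon$ and $\delta_3\ge1$. The zeros of $t$ are real. Comparing factors gives
$$|t(s)|\ge\frac c\varepsilon\,\frac{\delta_1}{\delta_1+h}\,\frac{\delta_2}{\delta_2+h}
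\qquad\text{for }|s-s_*|\le h\le\tfrac12. \tag{22}$$

*Case 1: $\delta_1\ge\varepsilon^{1/4}$.* The map $w\mapsto2w/(1+w^2)$ is conformal from the unit disc onto $\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$. Since $t(1)=0$, Schwarz's lemma gives $\vartheta t=2w/(1+w^2)$ with $|w(s)|\le|s-1|/|s+1|$. Hence $\vartheta|t(s_*+\frac12)|\le3$. By (22), $|t(s_*+\frac12)|\ge c/\sqrt\varepsilon$, which proves the claim.

*Case 2: $\delta_1<\varepsilon^{1/4}$.* Put $h=20\min\{\sqrt{\delta_1},\delta_2\}$. Then $h\ge20\delta_1$, and $h\to0$ as $\varepsilon\to0$. For $|\omega-1|\le h$, apply (22) with $2h$ to obtain
$$|t(i\omega)|\ge\frac{c\,\delta_1}{\varepsilon h}\ge\frac{c\sqrt{\delta_1}}{\varepsilon}\ge\frac c{\sqrt\varepsilon}.$$
It suffices to show that the argument of $t(i\omega)$ falls by more than $\pi$ on this interval, since $t$ is then real at some point of it.

For small $\varepsilon$, the argument of the numerator has derivative at most
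$$-\frac1{1+\omega^2}-\frac2{4+\omega^2}+\frac1{2\omega}\le-\frac13.$$
Each root of $\chi$ lowers the argument of $t$ further. A root at distance $\delta\le h/20$ from $s_*$ lies within $\delta$ of $i$, so it contributes at least $\pi-3\delta/h$.

If $h=20\delta_2$, two roots together contribute more than $\pi$. If $h=20\sqrt{\delta_1}$, the total is at least $\pi-3\delta_1/h+2h/3>\pi$. This proves $r_0\le C\varepsilon^{5/2}$.

**Step 3: The LMI radius.** Corollary 1 and Step 1 give $r_Q\ge c\varepsilon^3$.

Conversely, suppose that a gain $K$ has a common quadratic Lyapunov function $V$ on $\mathcal B_r$ with $r>0$. By the S-lemma [14], there is $\tau\ge0$ such that
$$V(Ax+BKx+d)-V(x)\le\tau\big(\|d\|^2-r^2\|(x,Kx)\|^2\big)$$
for all real $x,d$. Adding the inequalities for real and imaginary parts extends this to complex vectors. So no complex perturbation of norm at most $r$ produces a closed-loop eigenvalue of modulus greater than $1$.

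However, adding $-i\varepsilon^3$ to the second entry of $B$ makes the eigenvalue $1+\varepsilon^2+i\varepsilon$ uncontrollable, because its left eigenvector is $(1,-i/\varepsilon,0,0)$. Hence $r_Q\le\varepsilon^3$. ∎
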